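\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}

\def\bc{{\bf c}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bp{{\bf p}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\bA{{\bf A}}
\def\bd{{\boldsymbol\delta}}
\def\one{{\bf 1}}
\def\zero{{\bf 0}}
\def\RB{{\mathbb R}}
\def\TM{{\mathcal T}}
\def\tO{\tilde O}
\def\prox{\mathrm{prox}}
\def\sgn{\mathrm{sgn}}

\title{Lazy proximal updates for constrained sparse learning:\\ One linear constraint costs a cube root of the dimension}
\author{Claude}
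\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On sparse data, proximal SVRG and proximal SCOPE rely on a recovery strategy, which reproduces their dense iterates exactly while visiting only the nonzero features of each instance. With $L_1$ regularization and $s$ nonzeros per instance, an inner iteration then costs about $s$ operations in any dimension $d$. In this paper, we ask what recovery costs when the coefficients must also have a fixed sum, as in the zero-sum Lasso and in sparse portfolio selection. The answer is $s+(sd)^{1/3}$ operations per iteration, amortized over at least $d/s$ iterations and up to logarithmic factors. We give an exact strategy with this cost, in place of the order $d$ cost of the direct update. We also prove that no online strategy with exact real arithmetic does better. The lower bound needs no complexity conjecture, and it allows subtraction, branching, randomization and arbitrary preprocessing. The bounds extend to inner loops of every length, and they also hold for the fused Lasso on a star graph.
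\end{abstract}

\section{Introduction}

Sparse linear models are commonly trained by solving
\begin{align}\label{eq:obj}
\min_{\bw\in\RB^d}~P(\bw)=\frac1n\sum_{i=1}^n h_i(\bx_i^T\bw)+\frac{\lambda_1}{2}\|\bw\|^2+R(\bw),
\end{align}
where each $h_i$ is a smooth loss, each instance $\bx_i$ has at most $s$ nonzero entries, and $R$ is convex. Proximal SVRG~\cite{xiao} and its distributed relative, proximal SCOPE~(pSCOPE)~\cite{zhao}, do most of their work in an inner loop
\begin{align}\label{eq:inner}
\bu_{m+1}=\prox_{R,\eta}\big((1-\eta\lambda_1)\bu_m-\eta\bz-\eta g_m\bx_m\big),\qquad m=0,\ldots,M-1.
\end{align}
Here $\prox_{R,\eta}(\bv)=\arg\min_\bw\{R(\bw)+\frac1{2\eta}\|\bw-\bv\|^2\}$, $\bz$ is the gradient of the average loss at $\bu_0$, $(\bx_m,h_m)$ is the instance drawn at iteration $m$, and $g_m=h_m'(\bx_m^T\bu_m)-h_m'(\bx_m^T\bu_0)$.

Because $\bz$ is dense, a direct implementation of~(\ref{eq:inner}) takes order $dM$ time. For $R(\bw)=\lambda\|\bw\|_1$, Zhao, Zhang, Li and Li~\cite{zhao} avoid this with a \emph{recovery strategy}. A coordinate is left untouched until an instance needs it, and its missed updates are then applied in closed form. The iterates are unchanged, and the time falls to $d+sM$ up to logarithmic factors. We ask how much of this saving survives a single linear constraint:
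\begin{align}\label{eq:R}
R(\bw)=\begin{cases}\lambda\|\bw\|_1,&\one^T\bw=\tau,\\ +\infty,&\mbox{otherwise}.\end{cases}
\end{align}
The case $\tau=0$ is the zero-sum Lasso for compositional data~\cite{lin}, and $\tau=1$ is the budget constraint of sparse portfolio selection~\cite{brodie}. The penalty alone is handled by~\cite{zhao}. The constraint alone is also easy, since its projection adds one scalar to all coordinates. Together they couple the coordinates through just one multiplier, so one might expect a logarithmic overhead. We show that the overhead is polynomial, and we find its exponent.

One line of earlier work gives exact lazy updates for separable regularizers. It covers stochastic gradient methods~\cite{langford,duchisinger} and variance reduced methods~\cite{konecny,murata,zhao}. These rules need the missed updates of a coordinate to be independent of the other coordinates, which fails for~(\ref{eq:R}).

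A second line treats coupled coordinates. Duchi et al.~\cite{duchi} maintain projections onto the $L_1$ ball in a search tree when the entire step is sparse, so that there is no term $\bz$ to reorder the coordinates. Carmon et al.~\cite{carmon} allow a fixed dense term for Euclidean ball updates and, approximately, for entropic updates on the simplex. In both cases the coupling is a rescaling. Pedregosa et al.~\cite{ped17,ped19} obtain sparse steps for block separable penalties and their sums by changing the algorithm. We know of no published exact implementation of~(\ref{eq:inner}) with~(\ref{eq:R}) whose cost per iteration is sublinear in $d$, and of no published superlinear lower bound for lazy updates.

A third line is geometric. The largest number of incidences between $d$ lines and $M$ points has order $d+M+(dM)^{2/3}$~\cite{st}. The same expression governs algorithms for batches of halfplane range queries (see~\cite{chan}), and there are corresponding lower bounds in models that forbid subtraction~\cite{fredman,chazelle}. This expression will appear below, but those results do not apply directly. Each proximal step cuts our configuration and collapses part of it, and lazy updates use subtraction freely.

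In this paper, we show that the cost of recovery for~(\ref{eq:R}) is, up to factors polylogarithmic in $d$,
\begin{align}\label{eq:T}
\TM=d+sM+(dM)^{2/3}+M(sd)^{1/3}.
\end{align}
The contributions are as follows:
\begin{itemize}
\item We give a recovery strategy that always reproduces~(\ref{eq:inner}) exactly and runs in expected time $\tO(\TM)$.
\item We prove that every exact online strategy needs time $\Omega(\TM/\log d)$, for all $M$ and all $2\le s\le d$. The bound is unconditional, and the hard input is an inner loop for weighted least squares.
\item We extend both bounds to every piecewise linear penalty with a kink under a sum constraint, and to the fused Lasso on a star.
\end{itemize}

\section{Preliminary}

We write $u^{(j)}$ for the $j$th coordinate of $\bu$. The notation $\tO$ and $\tilde\Theta$ hides factors polylogarithmic in $d$. We assume $\lambda,\eta>0$, $0\le\eta\lambda_1\le1$ and $2\le s\le d$, and put
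\[
\beta=1-\eta\lambda_1,\quad \bc=-\eta\bz,\quad \bd_m=-\eta g_m\bx_m,\quad \ell=\eta\lambda,\quad S(t)=\sgn(t)\max\{|t|-\ell,0\}.
\]
By the optimality conditions of the proximal mapping, (\ref{eq:inner}) with~(\ref{eq:R}) is equivalent to the existence of a \emph{multiplier} $\theta_m\in\RB$ such that
\begin{align}\label{eq:step}
\bu_{m+1}=S(\beta\bu_m+\bc+\bd_m-\theta_m\one),\qquad \one^T\bu_{m+1}=\tau,
\end{align}
where $S$ acts on each coordinate. Let $M_0=\min\{M,\lfloor d/s\rfloor\}$. Separating the cases $sM\le d$ and $sM>d$ gives
\begin{align}\label{eq:T2}
d+sM=\Theta\Big(\frac{M}{M_0}\,d\Big),\qquad \TM=\Theta\Big(\frac{M}{M_0}\big(d+(dM_0)^{2/3}\big)\Big).
\end{align}

\begin{definition}\label{def:strategy}
A \emph{recovery strategy} first receives $\bu_0$, $\bz$ and the scalar parameters. For $m=0,\ldots,M-1$, it receives $\bx_m$ as a list of $s$ index--value pairs, \emph{reports} $\bx_m^T\bu_m$, and only then receives the real number $g_m$. At the end it outputs $\bu_M$.
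\end{definition}

This is how the strategy of~\cite{zhao} interacts with the losses. It is online, in the sense that it never uses a future $g_m$.

\begin{definition}\label{def:model}
A strategy runs on a random access machine with integer and real registers. An \emph{arithmetic operation} applies to at most two reals a function from a fixed countable list, each member of which is continuously differentiable on an open domain. The machine can also copy, compare, round reals to integers, use integers as reals, compute with integers and draw random integers. Each instruction, including reading or writing one number, takes unit time.
\end{definition}

Our upper bound uses only $+,-,\times,\div$ and comparisons on reals, together with integers of $O(\log d)$ bits. Our lower bound also permits functions such as $\exp$, $\log$ and powers, which are convenient in closed-form recovery rules.

\section{Recovery under a Linear Constraint}\label{sec:upper}

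\subsection{Particles}

We regard coordinate $j$ as a \emph{particle} on the line, with a changing position $u$ and a fixed velocity $c=c^{(j)}$. Besides \textsc{Read}, \textsc{Insert} and \textsc{Delete} for single particles, we need three \emph{global operations}:
\begin{itemize}
\item \textsc{Drift} replaces each position $u$ by $u+c$.
\item \textsc{Map}$(T)$ replaces each position $u$ by $T(u)$, where $T$ is nondecreasing and has $O(1)$ affine pieces.
\item \textsc{Scan}$(I)$ returns the number of particles in an interval $I$, the sum of their positions, and the position of a uniformly random one of them.
\end{itemize}
Algorithm~\ref{alg:rec} expresses~(\ref{eq:step}) in these operations. It remains to implement them quickly.

\begin{algorithm}[t]
\caption{Recovery with a sum constraint (inner loop of one worker)}
\label{alg:rec}
\begin{algorithmic}[1]
\FOR{each block of at most $M_0$ consecutive iterations}
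\STATE Start an empty structure and \textsc{Insert} the $d$ current coordinates;
\FOR{each iteration $m$ of the block}
\STATE \textsc{Read} the coordinates in the support of $\bx_m$, report $\bx_m^T\bu_m$ and receive $g_m$;
\STATE \textsc{Map}$(u\mapsto\beta u)$;
\STATE For each $j$ in the support, \textsc{Delete} its particle and \textsc{Insert} a new one at $\beta u_m^{(j)}+\delta_m^{(j)}$;
\STATE \textsc{Drift};
\STATE Find $\theta_m$ by a randomized binary search using \textsc{Scan};
\STATE \textsc{Map}$(u\mapsto S(u-\theta_m))$;
\ENDFOR
\STATE \textsc{Read} all coordinates;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Cells and Chains}

Particles that have always fallen in the same affine piece of every \textsc{Map} can share one recovery rule. After $t$ breakpoints there can be order $t^2$ such groups, which is too many to visit. We arrange them in $t+1$ lists that stay sorted without any maintenance.

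\begin{definition}
A \emph{pack} is a set of particles that is formed at one moment and afterwards can only lose members. A \emph{cut} of the pack by a half-line $H=(a,\infty)$ or $[a,\infty)$ gives each member the bit $1$ if its current position is in $H$, and the bit $0$ otherwise. The bits received by a member form its \emph{word}. A \emph{cell} is a maximal nonempty set of members with the same word. Its \emph{level} is the number of ones in the word. A \emph{chain} is the nonempty set of cells of one level.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $X$ and $Y$ be different cells of a chain. Write $Y<X$ if $X$ has the bit $1$ at the last cut where their words differ. Then every particle of $X$ is strictly faster than every particle of $Y$, and is at least as high at all times from that cut on.
\end{lemma}

Hence a new cut divides at most one cell in each chain. We call $u\mapsto\gamma_1u+\gamma_2c+\gamma_3$ with $\gamma_1\ge0$ a \emph{motion}. For a particle $P$ that is at least as high as every member of a chain, we define the \emph{exit time} of the chain through $P$ as
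\begin{align}\label{eq:key}
\min\Big\{\frac{u_P-u_j}{c_j-c_P}~\Big|~j\mbox{ in the chain},~c_j>c_P\Big\}\in[0,\infty].
\end{align}
The exit time through a particle below the chain is defined symmetrically.

\begin{lemma}\label{lem:pack}
A pack formed from $N_0=O(d)$ particles can be stored with the following costs, apart from a total of $\tO(N_0)$ over its lifetime. Its $t$th cut takes time $\tO(t)$. Each of the following takes time $\tO(1)$:
\begin{enumerate}
\item reading or deleting a particle;
\item applying a motion to a run of consecutive cells of a chain, as part of a \textsc{Drift} or \textsc{Map};
\item returning the size, the position sum and a uniformly random member of such a run;
\item computing an exit time of a chain and, if it is finite, a particle attaining it.
\end{enumerate}
\end{lemma}

\subsection{Buckets}

One pack, rebuilt after every $\sqrt d$ cuts, costs $\tO(\sqrt d)$ per cut. To do better, we mark each particle as a \emph{pivot} with probability $1/b$ and keep separate packs between consecutive pivots. A cut then concerns only about $b$ particles. Particles must be transferred when they pass a pivot, but two particles pass each other at most once, whatever monotone maps are applied. Random sampling~\cite{clarkson}, event times for moving points~\cite{basch} and the logarithmic method~\cite{bentley} are standard tools. Lemma~\ref{lem:chain} is what lets us use them while the maps keep changing the trajectories.

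\begin{lemma}\label{lem:bucket}
Let $N=2d$, let $1\le b\le N$ be an integer, and let $C$ be any constant. Consider a sequence of operations with at most $N$ calls of each of \textsc{Insert}, \textsc{Read} and \textsc{Drift}. Suppose that the operations other than \textsc{Scan} produce a sequence of configurations that does not depend on the random choices. The operations can be performed exactly so that, with probability at least $1-N^{-C}$, the total time is
\[
\tO\Big(\frac{N^2}{b}+Q\Big(\frac Nb+\sqrt b\Big)\Big),
\]
where $Q$ is the number of global operations. The time is always bounded by a polynomial in $N+Q$ whose degree does not depend on $C$.
\end{lemma}

Balancing the terms gives the upper bound.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:rec} is a recovery strategy for~(\ref{eq:R}). Its reports and output are always exact, and its expected time on every input is $\tO(\TM)$.
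\end{theorem}

Since the iterates are identical, using Algorithm~\ref{alg:rec} in the workers of pSCOPE changes neither its convergence nor its communication.

\section{Effect of the Constraint}\label{sec:lower}

We now show that the two extra terms in~(\ref{eq:T}) are necessary. In this section $\lambda_1=0$. Multiplying $\bu_0,\bz,g_m,\tau$ and $\ell$ by one positive number multiplies all iterates by that number, so we may assume $\ell=1$.

We say that a particle is \emph{captured} at a step if its argument of $S$ lies in $(-1,1)$. Capture resets the particle to zero, after which its position records the multipliers that follow. At its next capture this position enters the equation $\one^T\bu=\tau$ and affects the new multiplier. Thus each particle carries a real number from one capture to the next. We arrange many captures in few steps.

\subsection{Sweep}

Fix an even $k\ge2$ and an integer $q\ge1$, and let
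\[
K=2kq,\qquad \mathcal L=\{0,\ldots,q-1\}\times\{0,\ldots,kq-1\},\qquad \alpha=2k+4.
\]
A pair $(a,a_0)\in\mathcal L$ stands for the line $y_i=ai+a_0$. For $0\le i<k$ we have $0\le y_i\le K-2$. This is Elekes's grid with many point--line incidences~\cite{elekes}. A \emph{sweep} consists of $kK$ steps $(i,y)$ in lexicographic order, where $0\le i<k$ is the \emph{column} and $0\le y<K$. Its multipliers are
\begin{align}\label{eq:sweep}
\theta_{i,0}=-(K-1)(\alpha-i),\qquad \theta_{i,y}=\alpha-i\quad(1\le y<K).
\end{align}
Soft thresholding bends every trajectory at every step. The next lemma shows that the incidences survive this bending.

\begin{lemma}\label{lem:sweep}
For $(a,a_0)\in\mathcal L$, let $c=(a\alpha+a_0)/(K+a)$. There is a starting position such that, under the updates $u\leftarrow S(u+c-\theta_{i,y})$, the argument of $S$ at step $(i,y)$ is at least $2$ if $y<y_i$, equal to $0$ if $y=y_i$, and at most $-2$ if $y>y_i$.
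\end{lemma}

In~(\ref{eq:step}) the multipliers are determined by the constraint. With two extra coordinates, denoted by $\oplus$ and $\ominus$, the squared loss can produce any multipliers we choose.

\begin{lemma}\label{lem:real}
Let $\bp_1,\ldots,\bp_M\in\RB^{d-2}$ satisfy $\bp_{m+1}=S(\bp_m+\bar\bc+\bar\bd_m-\theta_m\one)$, where the $\theta_m$ are arbitrary and each $\bar\bd_m$ has at most $s-1$ nonzeros. For every $\epsilon>0$ there is an input with $\bx_0=\zero$, $g_m=\bx_m^T(\bu_m-\bu_0)$ and $\eta\|\bx_m\|^2\le\epsilon$ such that, for $m\ge1$:
\begin{enumerate}
\item $\bu_m=(\bp_m,u_m^\oplus,u_m^\ominus)$ with $u_m^\oplus>0>u_m^\ominus$;
\item the multiplier of step $m$ is $\theta_m$, and $g_m>0$;
\item if $\bar\bd_m=\zero$, then $\bx_m$ is a positive multiple of the coordinate vector $\be_\oplus$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bound}

We use one particle for each line in a set $E\subseteq\mathcal L$. For even $i$, let $\bA_i(E)$ be the $K\times K$ matrix whose $(y',y)$ entry is $1$ if some line of $E$ has $y_i=y$ and $y_{i+1}=y'$, and $0$ otherwise. During columns $i$ and $i+1$, a strategy must in effect multiply $\bA_i(E)$ by a vector that it could not have known earlier.

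A \emph{linear circuit} is a sequence of vectors in $\RB^K$ that starts with the $K$ unit vectors. Each later vector, called a \emph{gate}, is a real linear combination of two earlier vectors. The circuit \emph{computes} a matrix if every row occurs in the sequence.

\begin{lemma}\label{lem:count}
For $G\ge K\ge2$, at most $G^{14G}$ matrices in $\{0,1\}^{K\times K}$ are computed by linear circuits with at most $G$ gates.
\end{lemma}

Counting bounds of this type are classical~\cite{savage}, as is linearizing a computation at a point~\cite{strassen}. Matrix--vector products are also a familiar source of hardness for dynamic problems~\cite{frandsen,henzinger}. The role of the sweep is to make the same $O(d)$ bits describing $E$ force $k/2$ separate hard products, although no instance touches the particles during the sweep.

\begin{theorem}\label{thm:lower}
Let $\lambda,\eta,\epsilon>0$, $\tau\in\RB$, $2\le s\le d$ and $M\ge1$. For every recovery strategy for~(\ref{eq:R}), there is an input on which every run with correct reports takes time
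\[
\Omega\big(d+sM+\TM/\log d\big),
\]
with an absolute constant. This holds even if all the $\bx_m$ are given in advance. The input is a possible inner loop~(\ref{eq:inner}) for a weighted least squares problem with weights in $[1/2,2]$ and $\eta\|\bx_m\|^2\le\epsilon$.
\end{theorem}

Dividing the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} by $M$ answers our question.

\begin{corollary}
If $M\ge d/s$, the optimal amortized cost of an inner iteration is $\tilde\Theta\big(s+(sd)^{1/3}\big)$. In particular, it is $\tilde\Theta(d^{1/3})$ for constant $s$. Up to logarithmic factors, the constraint adds no cost exactly when $s\ge\sqrt d$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} concerns exact online reproduction of the iterates, for a worst-case sequence of instances. It does not cover approximate reports or strategies that inspect future losses. Nor does it bound the time needed to solve~(\ref{eq:obj}) by a different algorithm, such as that of~\cite{ped19}.
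\end{remark}

\section{Handle Other Regularizers}\label{sec:other}

Both proofs rely on a kink shared by all coordinates, whose location is moved by one scalar. The same structure occurs in other regularizers, including an unconstrained instance of the graph fused Lasso~\cite{tibshirani}.

\begin{theorem}\label{thm:other}
Regard $\eta$ and $\tau$ as part of the input. The upper bound $\tO(\TM)$ and the lower bound $\Omega(d+sM+\TM/\log d)$ also hold in the following cases:
\begin{enumerate}
\item $R(\bw)=\sum_jr(w^{(j)})$ with a feasible constraint $\one^T\bw=\tau$. Here $r:\RB\to\RB\cup\{+\infty\}$ is a fixed closed convex function with finitely many affine pieces, which is nondifferentiable at some interior point of its domain.
\item $R(\bw)=\lambda\sum_{j=2}^d|w^{(j)}-w^{(1)}|$, with no constraint.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have determined, up to logarithmic factors, the cost of the recovery strategy of pSCOPE when a sum constraint is added to the $L_1$ penalty. Exact recovery remains far cheaper than the dense update, but on very sparse data it cannot run in time nearly linear in the input. We leave open the cost of approximate recovery, and the exponent for several constraints or for a constraint with unequal coefficients.

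\clearpage
\appendix

\section{Recovery under a Linear Constraint}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
If two particles satisfy $c_i\le c_j$ and $u_i\le u_j$, then both \textsc{Drift} and \textsc{Map} preserve $u_i\le u_j$.

Let $i\in X$ and $j\in Y$. At the last cut where their words differ, $u_i>u_j$. The words contain equally many ones, so at some earlier cut $j$ received $1$ and $i$ received $0$. At that time $u_i<u_j$. The first observation therefore rules out $c_i\le c_j$. Hence $c_i>c_j$, and the same observation, with the roles exchanged, shows that $u_i\ge u_j$ from the later cut on.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}}

We use the following result of Overmars and van Leeuwen~\cite{overmars}. The upper and lower convex hulls of at most $N$ points in the plane can be maintained in $O(\log^2N)$ time per insertion or deletion, with the vertices of each hull available in order for binary search. In particular, a point that is extreme in a given direction is found in $O(\log N)$ time. We store coinciding points once, with a list of their particles.

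\medskip
\begin{proof}
\textbf{Storage.} Let $u^0$ denote the position of a particle when the pack is formed. Motions are closed under composition and are applied only to whole cells. Thus the current positions in a cell are $\gamma_1u^0+\gamma_2c+\gamma_3$ for a single triple with $\gamma_1\ge0$.

A cell stores the convex hull of its points $(c,u^0)$, the sums of $c$ and of $u^0$, and a balanced tree of its members for sampling. Its lowest and highest particles are found by extreme point queries. Each particle has a pointer to its cell. The words are not stored.

A chain stores its level, and its cells in the order $<$ as the leaves of a balanced tree that supports splitting and joining. Each node holds the number of particles below it, the sums of their velocities and positions, and a pending motion for its descendants. A motion updates these fields in constant time. Items 2 and 3 are then standard range operations. To read a particle, compose the pending motions above its cell. To delete it, update its cell and the ancestors of that cell, discarding empty cells and chains. This gives item 1.

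\textbf{Cuts.} Before the $t$th cut there are at most $t$ chains. By Lemma~\ref{lem:chain}, each consists of a prefix of cells outside $H$, at most one cell with members on both sides, and a suffix of cells inside $H$. Binary search finds the boundary in time $\tO(1)$.

To divide a cell, repeatedly remove its lowest and highest particles, as long as the lowest is outside $H$ and the highest is inside $H$. The number of repetitions is the size of the smaller side, and at the end this side has been removed completely. Make it a new cell with the same triple, and put the other removed particles back. Charge the cost to the members of the smaller side. Each charge at least halves the size of the cell containing the charged particle, and cells are never merged. The total cost of divisions is therefore $\tO(N_0)$.

Now split each chain at its boundary. The new chain of level $l$ is the lower part of the old level $l$, followed by the upper part of the old level $l-1$. This is the order $<$: words in the first part end in $0$, words in the second end in $1$, and the order within each part is unchanged. The splits and joins take time $\tO(t)$.

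\textbf{Exit times.} By Lemma~\ref{lem:chain}, replacing a particle of an earlier cell by a particle of the last cell increases the denominator in~(\ref{eq:key}) and does not increase its nonnegative numerator. So only the last cell matters. If it has no particle faster than $P$, the exit time is infinite.

Otherwise let $\kappa\ge0$ be the exit time. In the $(c,u)$ plane, consider the line through $(c_P,u_P)$ with slope $-\kappa$. Particles of the cell with $c>c_P$ lie on or below it by definition. Those with $c\le c_P$ do so because $u\le u_P$. The line thus supports the cell from above, and its rightmost contact is a hull vertex with $c>c_P$ that attains $\kappa$.

Since $\gamma_1\ge0$, the current upper hull is the image of the stored upper hull, possibly with collinear vertices. Consider its vertices with $c>c_P$ from left to right, and extend each edge between them to the abscissa $c_P$. By concavity the resulting heights are nondecreasing. The ratio in~(\ref{eq:key}) increases along an edge exactly when this height exceeds $u_P$. Hence binary search finds a minimizing vertex. The exit time through a lower particle is found in the same way from the lower hull of the first cell. This gives item 4.
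\end{proof}

\subsection{Proof of Lemma~\ref{lem:bucket}}

\begin{proof}
\textbf{Reference order.} For the analysis, keep all present particles in a list sorted by position. A new particle is placed after all particles whose position is at most its own. A \textsc{Map} leaves the list unchanged. After a \textsc{Drift}, the list is sorted again, with ties kept in their previous order. Two particles exchange places only if the earlier one becomes strictly higher in a \textsc{Drift}. It must then be strictly faster, so each pair exchanges places at most once.

Mark each inserted particle as a pivot independently with probability $1/b$. A \emph{bucket} is the set of particles between two consecutive pivots in the list, with sentinels at both ends. The list passes through $O(N)$ states, and these do not depend on the marks. A fixed set of $B$ particles contains no pivot with probability at most $e^{-B/b}$. By a union bound and a Chernoff bound, there are $B=O(b\log N)$ and $r=O(N/b+\log N)$ such that, with probability at least $1-N^{-C}$, no bucket ever has more than $B$ particles and at most $r$ pivots are ever created. We bound the time on this event. Correctness does not depend on it.

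\textbf{Storage.} The pivots are stored explicitly, in list order. Each bucket is divided into packs. A particle that \emph{arrives} in a bucket forms a pack of grade $0$. Whenever two packs in a bucket have the same grade, their remaining members are formed into a new pack of the next grade. A pack of grade $e$ accounts for $2^e$ arrivals. There are only polynomially many arrivals in $N$, so there are $O(\log N)$ grades.

When a bucket has been cut at least $\sqrt B$ times since it was created or last rebuilt, we rebuild it at the end of the current operation as a single pack. This pack has no grade and takes no part in merging. Thus a bucket always has $O(\log N)$ packs and $\tO(\sqrt B)$ chains.

The chains of a bucket are the leaves of a further balanced tree, with counts, sums and pending motions as before. Each chain stores its exit times through the two bounding pivots, with the value $\infty$ for a sentinel. Each node stores the two minima over its subtree. Suppose that the bucket and its pivots move together. A \textsc{Drift} subtracts $1$ from every finite exit time, and a map $u\mapsto\gamma_1u+\gamma_3$ multiplies every finite exit time by $\gamma_1$. Infinite values stay infinite. These changes commute with minima and compose in constant time, so they too can be kept pending. Such a common move therefore costs $O(1)$ per bucket. Whenever a chain is created or changed in any other way, we recompute its exit times.

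\textbf{\textsc{Map} and \textsc{Scan}.} The pieces of $T$, or the interval $I$, are delimited by $O(1)$ half-lines. The particles in such a half-line $H$ form a suffix of the list. We say that $H$ \emph{hits} the bucket between the last pivot outside $H$ and the first pivot inside $H$, using a sentinel if either is missing. Every other bucket lies, together with its pivots, on one side of $H$.

We cut all packs of the hit bucket by $H$ and rebuild its tree of chains. By Lemma~\ref{lem:pack} this takes time $\tO(\sqrt B)$, apart from the lifetime costs of the packs. After all cuts, each chain of a hit bucket consists of $O(1)$ runs of cells, each lying in one piece of $T$, or wholly inside or outside $I$. We locate these runs by binary search. Then we apply the appropriate motions, or collect the counts and sums. Buckets that were not hit are handled at their roots, and pivots are handled individually. A uniform sample is obtained by choosing among these parts in proportion to their counts. The operation takes time $\tO(r+\sqrt B)$.

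\textbf{\textsc{Drift}.} A particle is about to exchange places with a bounding pivot exactly when its ratio in the corresponding exit time is less than $1$. Before moving anything, we treat each bucket as follows. While one of its two minimum exit times is less than $1$, remove a particle attaining it and record its position. Each removal takes time $\tO(1)$.

Next, move the pivots and the removed particles explicitly, move the buckets at their roots, and sort the pivots with ties in their previous order. If the two pivots of a bucket are still consecutive and in the same order, its remaining members still lie between them in the list, and we keep the bucket. Otherwise we \emph{dissolve} it and remove all its members. Newly adjacent pivots receive an empty bucket.

Each removed particle then arrives in its correct bucket, found by binary search among the pivots. A tie with a pivot is resolved by their previous order, which is known from the old bucket of the particle. Apart from removals and arrivals, a \textsc{Drift} takes time $\tO(r)$.

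\textbf{Single particles.} A \textsc{Read} takes time $\tO(1)$, as does the deletion of a particle that is not a pivot. Inserting such a particle is one arrival. Inserting or deleting a pivot dissolves at most two buckets, whose members arrive in the new buckets prescribed by the list.

\textbf{Total time.} There are at most $Nr$ exchanges between a particle and a pivot, and at most $r^2$ between two pivots. Each reordering of the pivots is a product of adjacent transpositions, one for each exchanged pair, and a transposition destroys at most three adjacencies. Thus $O(r^2)$ buckets are dissolved in total. The number of removals and arrivals is
\[
O(N+Nr+r^2B)=\tO(N^2/b).
\]
Each arrival contributes to at most one new pack of each grade. There are $O(Q/\sqrt B)$ rebuilds of buckets, each involving at most $B$ particles. The initial sizes of all packs therefore sum to $\tO(N^2/b+Q\sqrt b)$. By Lemma~\ref{lem:pack}, this also bounds the cost of forming and dismantling the packs, together with their lifetime costs. Adding $\tO(r+\sqrt B)$ for each global operation and $\tO(N)$ for reads and deletions gives the stated bound.

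Outside the event considered, there are still at most $N$ particles and pivots, so the same procedures take polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
After the \textsc{Drift} of iteration $m$, the positions are the coordinates of $\bv=\beta\bu_m+\bc+\bd_m$. By~(\ref{eq:step}), any root of
\[
\Phi(\theta)=\sum_{j=1}^dS(v^{(j)}-\theta)-\tau
\]
is a valid multiplier. The function $\Phi$ is continuous, nonincreasing and piecewise affine, and its breakpoints are among the $2d$ numbers $v^{(j)}\pm\ell$. It can be evaluated by scanning $(\theta+\ell,\infty)$ and $(-\infty,\theta-\ell)$.

Keep an open interval $J$ that contains a root, starting with $J=\RB$. Scanning $J+\ell$ and $J-\ell$ yields a uniformly random one of the numbers $v^{(j)}\pm\ell$ in $J$, counted with multiplicity. Evaluate $\Phi$ there, and either stop at a root or shrink $J$ according to the sign. Each round removes at least one of these numbers from $J$. With probability at least $1/2$, it removes at least a quarter of them. Thus $O(\log d)$ rounds suffice, except with probability $d^{-C}$ for any chosen constant $C$. When none of the numbers remains, $\Phi$ is affine on $J$ and two evaluations give a root.

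The final \textsc{Map} therefore produces exactly $\bu_{m+1}$, whatever the random choices. In particular, Lemma~\ref{lem:bucket} applies to each block. A block has at most $d+sM_0\le N$ insertions and as many reads. It has $Q=\tO(M_0)$ with high probability, and $Q=O(d^2)$ always. Take
\[
b=\min\big\{N,\lceil(N^2/M_0)^{2/3}\rceil\big\}.
\]
Since $M_0\le N$, the block takes time $\tO(N^2/b+M_0\sqrt b)=\tO(d+(dM_0)^{2/3})$ with high probability. For a large enough $C$, the exceptional events add $O(1)$ to the expectation. There are $\lceil M/M_0\rceil$ blocks, and~(\ref{eq:T2}) completes the proof.
\end{proof}

\section{Effect of the Constraint}

\subsection{Proof of Lemma~\ref{lem:sweep}}

\begin{proof}
Let $\rho_i=\alpha-i-c$. Since $a,a_0<K$, we have $c\le\alpha/2+1$, and hence $\rho_i\ge2$ for $i<k$. We show that the argument of $S$ at step $(i,y)$ is
\begin{align}\label{eq:zeta}
\zeta_{i,y}=\begin{cases}(y_i-y)(\rho_i+1),&y\le y_i,\\ -(y-y_i)(\rho_i-1)-1,&y>y_i,\end{cases}
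\end{align}
which implies the lemma. Choose the starting position so that~(\ref{eq:zeta}) holds at $(0,0)$.

Within a column, $\zeta_{i,y+1}=S(\zeta_{i,y})-\rho_i$. If $y<y_i$, then $S(\zeta_{i,y})=\zeta_{i,y}-1$. If $y\ge y_i$, then $S(\zeta_{i,y})=-(y-y_i)(\rho_i-1)$. In both cases~(\ref{eq:zeta}) follows for $y+1$.

Between columns, we use $\rho_i-1=\rho_{i+1}$ and $\theta_{i+1,0}=-(K-1)(\rho_{i+1}+c)$ to get
\[
\zeta_{i+1,0}=-(K-1-y_i)\rho_{i+1}+c+(K-1)(\rho_{i+1}+c)=y_i\rho_{i+1}+Kc.
\]
The choice of $c$ gives $Kc=a\alpha+a_0-ac=y_i+a\rho_i=y_i+a(\rho_{i+1}+1)$. Therefore
\[
\zeta_{i+1,0}=(y_i+a)(\rho_{i+1}+1)=y_{i+1}(\rho_{i+1}+1),
\]
which is~(\ref{eq:zeta}) at $(i+1,0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}

\begin{proof}
For numbers $U$ and $V$ to be chosen, let $\bc=(\bar\bc,V+U,-V)$. For $m\ge1$ define
\begin{align*}
u_m^\ominus&=-mV+\sum_{m'=1}^{m-1}(1-\theta_{m'}),& u_m^\oplus&=\tau-u_m^\ominus-\one^T\bp_m,\\
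\delta_m^\oplus&=2\theta_m-\one^T(\bp_{m+1}-\bp_m)-U,& \bd_m&=(\bar\bd_m,\delta_m^\oplus,0),
\end{align*}
where the second line is used for $m<M$. Fix $U$ so that all $\delta_m^\oplus\le-1$. The vectors $\bd_m$ do not depend on $V$. Below, $O(1)$ refers to $V\to\infty$ with everything else fixed.

For large $V$ we have $u_m^\oplus=mV+O(1)>0>u_m^\ominus$. Direct substitution gives
\[
u_m^\oplus+c^\oplus+\delta_m^\oplus-\theta_m=u_{m+1}^\oplus+1,\qquad u_m^\ominus+c^\ominus-\theta_m=u_{m+1}^\ominus-1.
\]
Thus~(\ref{eq:step}) holds for $m\ge1$. For step $0$, let $\bx_0=\zero$ and
\[
\bu_0=\bu_1+\sgn(\bu_1)-\bc+\theta_0\one,\qquad \theta_0=\one^T(\bc-\sgn(\bu_1))/d.
\]
Then $\one^T\bu_0=\tau$, equation~(\ref{eq:step}) holds for $m=0$, and $\bu_0=O(1)$.

For $m\ge1$, it follows that $\sigma_m=-\bd_m^T(\bu_m-\bu_0)\ge mV-O(1)$, which is positive for large $V$. Put $\bx_m=-\bd_m/\sqrt{\eta\sigma_m}$. This vector has at most $s$ nonzeros, and
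\[
g_m=\bx_m^T(\bu_m-\bu_0)=\sqrt{\sigma_m/\eta}>0,\qquad -\eta g_m\bx_m=\bd_m,\qquad \eta\|\bx_m\|^2=\|\bd_m\|^2/\sigma_m.
\]
The last quantity is at most $\epsilon$ for large $V$. Item 3 follows from $\delta_m^\oplus<0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

The zero pattern of a list of polynomials at a point records which of them vanish there. R\'onyai, Babai and Ganapathy~\cite{ronyai} prove that $t$ polynomials of degree at most $e$ in $\nu$ variables over a field have at most $\binom{te+\nu}{\nu}$ zero patterns.

\medskip
\begin{proof}
Pad the circuit to exactly $G$ gates. There are at most $(2G)^{2G+K}\le G^{6G}$ ways to choose the two predecessors of each gate and the positions of the $K$ rows. For each choice, the $K^2$ matrix entries are polynomials of degree at most $G$ in the $2G$ coefficients. They have at most
\[
\binom{K^2G+2G}{2G}\le(2G^3)^{2G}\le G^{8G}
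\]
zero patterns. A matrix with entries in $\{0,1\}$ is determined by its zero pattern.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Receiving the input takes time $\Omega(d+sM)$. Let $C_0$ be a large absolute constant. If $M_0^2\le C_0d$, then $\TM=O(d+sM)$ by~(\ref{eq:T2}), and any input of the stated form will do. So assume $M_0^2>C_0d$. Since $M_0\le d$, both $M_0$ and $d$ exceed $C_0$.

\textbf{Choice of the lines.} Let $k$ be the largest even integer not exceeding $\frac12(M_0^2/d)^{1/3}$, and let $q=\lfloor\frac12(d^2/M_0)^{1/3}\rfloor$. With $D=|\mathcal L|=kq^2$, we have
\begin{align}\label{eq:param}
D\le d/8,\qquad kK\le M_0/4,\qquad kD=\Omega\big((dM_0)^{2/3}\big),\qquad q=\Omega(d^{1/3}).
\end{align}
Let $G=\lfloor D/(28\log_2D)\rfloor$. The ratio $G/K=\Omega(d^{1/3}/\log d)$ exceeds any given constant when $C_0$ is large.

A line is determined by $y_i$ and $y_{i+1}$, so the map $E\mapsto\bA_i(E)$ is injective for each $i$. By Lemma~\ref{lem:count}, at most $kG^{14G}\le k2^{D/2}<2^D$ sets $E$ have some $\bA_i(E)$ that is computable with $G$ gates. Fix a set $E$ for which every $\bA_i(E)$ needs more than $G$ gates.

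\textbf{The nominal input.} We prescribe $d-2$ coordinates. There is one particle for each line of $E$, with the velocity and starting position of Lemma~\ref{lem:sweep}. The remaining coordinates have velocity $0$ and start so high that their argument of $S$ is always at least $2$. Beginning at step $1$, perform $\lfloor M/M_0\rfloor$ sweeps, with $\bar\bd_m=\zero$ during each sweep.

Between two sweeps, insert $\lceil D/(s-1)\rceil$ steps with $\theta_m=0$. In these steps each particle of $E$ is displaced once by $\bar\bd_m$, with at most $s-1$ particles displaced per step. The map $u\mapsto S(u+c)$ is onto $\RB$, so the displacement can be chosen to bring the particle to its starting position when the next sweep begins.

If there is more than one sweep, then $M_0=\lfloor d/s\rfloor$, and each such interval has at most $d/(4s)+1\le M_0/2+1$ steps. By~(\ref{eq:param}), everything fits into $M$ steps. Any steps left over have $\theta_m=0$ and $\bar\bd_m=\zero$. Lemma~\ref{lem:real} turns this prescription into an input.

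\textbf{Perturbation.} Keep $\bu_0$, $\bz$ and all $\bx_m$ fixed, and let $\bg=(g_1,\ldots,g_{M-1})$ vary near its nominal value. The proximal mapping is continuous and piecewise affine, so the iterates are continuous and piecewise affine in $\bg$. As long as $u^\oplus_{m+1}>0$, the multiplier is
\begin{align}\label{eq:theta}
\theta_m=u_m^\oplus-u_{m+1}^\oplus+c^\oplus+\delta_m^\oplus-1,
\end{align}
which is also continuous in $\bg$. No argument of $S$ equals $\pm1$ during a nominal sweep. Hence there is a nonempty open set $\mathcal U$ of vectors $\bg$ on which all iterates are affine, and on which every argument of $S$ in every sweep stays in the same one of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ as in the nominal input.

We take $\mathcal U$ so close to the nominal value that $\omega_m=g_m/\bx_m^T(\bu_m-\bu_0)$ lies in $[1/2,2]$. Then $g_m$ is the value produced by the loss $h_m(t)=\omega_mt^2/2$. Add to the data set $d$ instances that are small multiples of the coordinate vectors, with squared loss. Their labels can be chosen to make the full gradient at $\bu_0$ equal to $\bz$. So every $\bg\in\mathcal U$ gives an inner loop of the form stated in the theorem.

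\textbf{Choice of $\bg$.} The \emph{trace} of a run is its finite sequence of instructions, together with all integers involved, including addresses, results of rounding and random draws. There are countably many traces. A trace defines a straight-line program whose values are continuously differentiable functions of $\bg$ on an open set.

For a given trace and report, let $f$ be the reported value minus the true value, on the part of $\mathcal U$ where the program is defined. By the implicit function theorem, the set where $f=0$ and the gradient of $f$ is nonzero has measure zero. Choose $\bg\in\mathcal U$ outside these countably many sets. Fix any run on this input with correct reports. In its trace, every report also has the correct gradient at $\bg$.

\textbf{Two columns.} Fix a sweep and an even $i$. Renumber the steps of columns $i$ and $i+1$ as $m=0,\ldots,2K-1$, and let $\nabla$ denote the gradient with respect to $g_0,\ldots,g_{K-1}$ in this numbering. The iterate at the start of column $i$ has zero gradient. Let $E_m$ be the set of particles captured at step $m$, and put
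\[
\Theta_m=\sum_{m'=0}^{m-1}\theta_{m'},\qquad \Gamma_m=\sum_{j\in E_m}\big(u_m^{(j)}+\Theta_m\big).
\]
For a particle $j$ of $E$, the quantity $u_m^{(j)}+\Theta_m$ changes by a constant in a step where $j$ is not captured. After a capture at step $m$, it equals $\Theta_{m+1}$. By Lemma~\ref{lem:sweep}, the particle is captured exactly at the steps $y_i$ and $K+y_{i+1}$. Therefore, for $0\le y,y'<K$,
\begin{align}\label{eq:carry}
\nabla\Gamma_y=\zero,\qquad \nabla\Gamma_{K+y'}=\sum_{y=0}^{K-1}\bA_i(E)_{y'y}\,\nabla\Theta_{y+1}.
\end{align}

The changes of all coordinates in one step sum to zero. A captured coordinate changes by $-u_m^{(j)}$, and any other changes by $c^{(j)}+\delta_m^{(j)}-\theta_m\mp1$. Since $\bd_m$ is supported on $\oplus$,
\[
\sum_{j\in E_m}u_m^{(j)}=\delta_m^\oplus-(d-|E_m|)\theta_m+\mbox{constant}.
\]
Substituting $\theta_m=\Theta_{m+1}-\Theta_m$, we obtain
\begin{align}\label{eq:balance}
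\nabla\Gamma_m=\nabla\delta_m^\oplus-(d-|E_m|)\nabla\Theta_{m+1}+d\,\nabla\Theta_m.
\end{align}
For $y<K$, the vector $\nabla\delta_y^\oplus$ is a nonzero multiple of the unit vector $\nabla g_y$. By~(\ref{eq:carry}) and~(\ref{eq:balance}), $\nabla g_y$ is thus a linear combination of $\nabla\Theta_y$ and $\nabla\Theta_{y+1}$, where $\nabla\Theta_0=\zero$. In particular, $\nabla\Theta_1,\ldots,\nabla\Theta_K$ span $\RB^K$ and form a basis.

\textbf{The circuit.} Let $t$ be the number of arithmetic operations between the receipt of $g_0$ and the report of step $2K-1$. Write all gradients in the basis just found, and build a linear circuit as follows.
\begin{itemize}
\item One gate gives the zero vector. This is the gradient of every value computed earlier, of every integer, and of every input other than $g_0,\ldots,g_{K-1}$.
\item One gate for each $y<K$ gives $\nabla g_y$.
\item By the chain rule, one gate for each of the $t$ operations gives the gradient of its result.
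\item The report of step $m$ is a fixed nonzero multiple of $u_m^\oplus$, and its gradient is correct. By~(\ref{eq:theta}), $O(K)$ further gates give $\nabla\Theta_m$ for all $m\le2K-1$. By~(\ref{eq:balance}), $O(K)$ more give $\nabla\Gamma_m$ for all $m\le2K-2$.
\end{itemize}
By~(\ref{eq:carry}), the circuit contains rows $0,\ldots,K-2$ of $\bA_i(E)$. The last row is zero because $y_{i+1}\le K-2$. Hence $t+O(K)>G$, and $t\ge G/2$ when $C_0$ is large.

The time intervals of different column pairs are disjoint. The run therefore performs at least
\[
\Big\lfloor\frac M{M_0}\Big\rfloor\cdot\frac k2\cdot\frac G2=\Omega\Big(\frac M{M_0}\cdot\frac{(dM_0)^{2/3}}{\log d}\Big)
\]
arithmetic operations, by~(\ref{eq:param}). Together with~(\ref{eq:T2}), this proves the theorem.
\end{proof}

\section{Handle Other Regularizers}

\subsection{Proof of Theorem~\ref{thm:other}}

\begin{proof}
\textbf{Case 1.} Let $T=\prox_{r,\eta}$, which is continuous and nondecreasing with $O(1)$ affine pieces. Since $R$ is polyhedral and the constraint is feasible, a multiplier exists. The proximal point of $\bv$ has coordinates $T(v^{(j)}-\theta)$, where $\sum_jT(v^{(j)}-\theta)=\tau$. The breakpoints of this monotone equation lie in $O(1)$ translates of the set of positions. The search in the proof of Theorem~\ref{thm:upper} thus works with $O(1)$ scans per round, and the upper bound follows.

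For the lower bound, let $t_0$ be an interior kink. Near $t_0$ we have $r(t)=r(t_0)+\nu(t-t_0)+\lambda|t-t_0|$ for some $\nu$ and some $\lambda>0$. Take $\tau=dt_0$, so that the linear terms sum to zero on the constraint set. Near $t_0\one$, the function $R$ is then, up to a constant, a translate of~(\ref{eq:R}) with sum zero.

For $\ell=1$, the nominal iterates in the proof of Theorem~\ref{thm:lower} do not depend on $\eta$. After scaling by $\ell=\eta\lambda$ and translating by $t_0\one$, they and their small perturbations lie in this neighborhood when $\eta$ is small. A local minimizer of a convex function is global, so they are also the iterates for $R$. The reports change only by constants, and the same proof applies.

\textbf{Case 2.} Call the first coordinate $\oplus$ and the others \emph{leaves}. By the optimality conditions, $\bu$ is the proximal point of $\bv$ if and only if
\begin{align}\label{eq:star}
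u^{(j)}=u^\oplus+S(v^{(j)}-u^\oplus)\ \mbox{ for all leaves }j,\qquad \one^T\bu=\one^T\bv.
\end{align}
For the upper bound, store the coordinate $\oplus$ explicitly and the leaves as particles. The new value $t=u^\oplus$ solves
\[
v^\oplus-t+\sum_{j\ge2}\max\{-\ell,\min\{\ell,v^{(j)}-t\}\}=0.
\]
The left side is decreasing and piecewise affine, with breakpoints among the $v^{(j)}\pm\ell$, and three scans evaluate it. So the same search finds $t$, and \textsc{Map}$(u\mapsto t+S(u-t))$ completes the step.

For the lower bound, let $\lambda_1=0$ and $\ell=1$. Put $p_m^{(j)}=u_m^{(j)}-u_m^\oplus$ for the leaves and $\theta_m=u_{m+1}^\oplus-u_m^\oplus$. Then~(\ref{eq:star}) becomes
\begin{align*}
p_{m+1}^{(j)}&=S\big(p_m^{(j)}+c^{(j)}+\delta_m^{(j)}-\theta_m\big),\\
d\,\theta_m+\one^T(\bp_{m+1}-\bp_m)&=\one^T(\bc+\bd_m).
\end{align*}
Prescribe $\bp_m$ and $\theta_m$ as in the proof of Theorem~\ref{thm:lower}, now with $d-1$ coordinates and starting at step $0$. Take $u_0^\oplus=c^\oplus=0$, and choose $\delta_m^\oplus$ to satisfy the second equation. Use $\bx_m=\be_\oplus$ and $g_m=-\delta_m^\oplus/\eta$ during sweeps, and $\bx_m=\bd_m$ and $g_m=-1/\eta$ otherwise. This replaces Lemma~\ref{lem:real}.

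Perturb and choose $\bg$ as before, now including $g_0$, and define $\Gamma_m$ with $p_m^{(j)}$ in place of $u_m^{(j)}$. Then~(\ref{eq:carry}) is unchanged. During a sweep the second equation gives $\sum_{j\in E_m}p_m^{(j)}=(|E_m|+1)\theta_m-\delta_m^\oplus+\mbox{constant}$, so~(\ref{eq:balance}) becomes
\[
\nabla\Gamma_m=-\nabla\delta_m^\oplus+(|E_m|+1)\nabla\Theta_{m+1}-\nabla\Theta_m.
\]
The report of step $m$ is $u_m^\oplus$, whose gradient is $\nabla\Theta_m$. The construction of the circuit and the final count therefore go through as before.
\end{proof}

\end{document}
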